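# The Multi-Band Robust Knapsack Problem: A Direct Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the robust knapsack problem with $n$ items, $K$ deviation bands, capacity $B$, and non-negative integer data. Claßen, Koster, and Schmeink solve it in time $O(K!\,n^{K+1}B)$ by locating the minimizers of a piecewise linear dual function. We give a short proof of their theorem which uses only that a minimizer exists. It rests on one identity: deleting an item has the same effect on the worst-case deviation as keeping it, raising the budget of a suitable band by one, and subtracting the item's deviation in that band. The resulting dynamic program runs in time $O(Kn(n+1)^KB)$, which implies the known bound. The identity also reduces any binary problem with multi-band uncertain costs and integer budgets to $\binom{n+K}{K}$ nominal problems.

*Keywords:* multi-band robustness, knapsack problem, dynamic programming

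## 1. Introduction

In the knapsack problem (KP), we look for a most profitable subset of $n$ items whose weight is at most $B$. For integer weights, the textbook dynamic program (DP) decides on one item after the other and takes time $O(nB)$.

In the $\Gamma$-robust knapsack problem, which follows the model of Bertsimas and Sim [3], the subset has to fit even if up to $\Gamma$ weights deviate from their nominal values. Monaci et al. [9] solve it in time $O(n\Gamma B)$. They sort the items by deviation, so that the worst case is given by the first $\Gamma$ packed items.

The multi-band robust knapsack problem ($K$-band RKP) has $K$ deviation values per item and one budget $\Gamma_k$ per band. This type of uncertainty goes back to Bienstock [4] and was developed by Büsing and D'Andreagiovanni [5, 6]. The worst case is now the solution of a transportation problem and can no longer be read off from a sorted list.

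Earlier algorithms therefore dualize the transportation problem, list candidates for an optimal dual vector, and solve a nominal problem for each candidate. The list has $n+1$ entries for a single band [3], and polynomial length for every fixed $K$ [6]. Poss [10] extends the method of [3] to uncertainty polytopes given by knapsack constraints. Claßen, Koster, and Schmeink [7] obtain a list of length $O(K!\,n^K)$ and thus their main result, a DP with complexity $O(K!\,n^{K+1}B)$ [7, Theorem 4.5]. Their proof minimizes the dual function in one coordinate, analyzes its directional derivatives, shifts groups of dual variables to breakpoints, and ends with an induction on $K$. For fixed $K$, one could instead enumerate the vertices of the arrangement of breakpoint hyperplanes. However, the obvious count of these vertices by spanning trees carries a factor $(K+1)^{K-1}$, which is not $O(K!)$.

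In this paper, we prove the theorem of [7] without a list of candidates. We run a single item-by-item DP in which a rejected item stays in the transportation problem and is compensated by one additional unit of budget. The state then consists of a budget vector and a remaining capacity. The only outside fact in the correctness proof is the LP duality from which the compact formulation of the problem is derived. For integer data, as in [7], we obtain the complexity $O(Kn(n+1)^KB)$. We also reprove the result on uncertain objectives [7, Corollary 4.6], with $\binom{n+K}{K}$ in place of $O(K!\,n^K)$ nominal problems.

Two classical ideas are related to our argument. The proof of Lemma 3.1 is a familiar observation on assignment markets in the sense of Shapley and Shubik [12]: prices remain competitive if a new buyer arrives together with a copy of the good that buyer prefers. Moreover, our indexing of dual solutions by vectors of counts in Section 3.3 resembles the signatures of Balinski [1], and the same binomial coefficient bounds the number of vertices of a dual transportation polyhedron [2]. We use none of these results.

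Section 2 states the problem. Section 3 contains the recursion, the main theorem, and the result on uncertain objectives. In Section 4, we reduce the number of states, and Section 5 concludes.

## 2. Formulation of the Multi-Band RKP

The model and its reformulation are taken from [5, 7]. Let $n$, $K$, and $B$ be positive integers and $N=\{1,\dots,n\}$. Item $i\in N$ has a profit $p_i$, a nominal weight $\bar a_i$, and deviations $\hat a_i^1,\dots,\hat a_i^K$. At most $\Gamma_k$ items may deviate in band $k$. As in [7, Sections 2 and 6.1], all these numbers are non-negative integers. We do not need the deviations to increase with $k$. Running times count arithmetic operations, and all constants hidden in $O(\cdot)$ are absolute.

We place the items that do not deviate in a band $0$ without a budget. Accordingly, let $\mathcal K=\{0,\dots,K\}$ and $\hat a_i^0=0$. By $e_1,\dots,e_K$ we denote the unit vectors of $\mathbb Z^K$, and we set $e_0=0$. We write $p(S)$ and $\bar a(S)$ for sums over $S\subseteq N$, and $S+j$ for $S\cup\{j\}$.

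The worst-case deviation of a set $S$ under a budget vector $\gamma\in\mathbb Z^K_{\ge0}$ is

$$
D(S,\gamma):=\max\Big\{\sum_{i\in S}\hat a_i^{\sigma(i)}\ \Big|\ \sigma:S\to\mathcal K,\ \sum_{i\in S}e_{\sigma(i)}\le\gamma\Big\}. \tag{1}
$$

With $\Gamma=(\Gamma_1,\dots,\Gamma_K)$, the $K$-band RKP is

$$
\max\{\,p(S)\mid S\subseteq N,\ \bar a(S)+D(S,\Gamma)\le B\,\}. \tag{2}
$$

Problem (1) maximizes $\sum_{i\in S}\sum_{k\ge1}\hat a_i^ky_i^k$ over integers $y_i^k\ge0$ with $\sum_i y_i^k\le\gamma_k$ and $\sum_k y_i^k\le1$. The constraint matrix is the incidence matrix of a bipartite graph and hence totally unimodular, so the LP relaxation has the same value [11, Chapter 19]. Its dual minimizes $\sum_k\gamma_k\pi_k+\sum_{i\in S}\rho_i$ over $\pi,\rho\ge0$ with $\pi_k+\rho_i\ge\hat a_i^k$. Setting $\pi_0=0$ and eliminating $\rho$, we get from strong duality

$$
D(S,\gamma)=\min_{\pi\in\mathbb R^K_{\ge0}}\chi(S,\gamma,\pi),
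\qquad
\chi(S,\gamma,\pi):=\sum_{k=1}^K\gamma_k\pi_k+\sum_{i\in S}\max_{k\in\mathcal K}\{\hat a_i^k-\pi_k\}. \tag{3}
$$

Thus, with $x$ as the incidence vector of $S$, problem (2) is equivalent to the compact formulation

$$
\begin{aligned}
\max\ &\sum_{i\in N}p_ix_i\\
\text{s.t. }&\sum_{i\in N}\bar a_ix_i+\sum_{k=1}^K\Gamma_k\pi_k+\sum_{i\in N}\rho_i\le B,\\
&\pi_k+\rho_i\ge\hat a_i^kx_i\qquad\forall i\in N,\ k\in\{1,\dots,K\},\\
&x\in\{0,1\}^n,\quad \pi,\rho\ge0.
\end{aligned} \tag{4}
$$

## 3. A Direct Dynamic Programming Algorithm

### 3.1. Uncertain Weights

Adding an item to a set leads to a maximum over the bands. The key observation is that deleting an item leads to a minimum.

**Lemma 3.1.** *For $S\subseteq N$, $j\in N\setminus S$, and $\gamma\in\mathbb Z^K_{\ge0}$,*

$$
D(S+j,\gamma)=\max_{k\in\mathcal K:\ e_k\le\gamma}\big\{D(S,\gamma-e_k)+\hat a_j^k\big\}, \tag{5}
$$

$$
D(S,\gamma)=\min_{k\in\mathcal K}\big\{D(S+j,\gamma+e_k)-\hat a_j^k\big\}. \tag{6}
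$$

*Proof.* Equation (5) distinguishes the values $k=\sigma(j)$ in (1). Applied to the budget $\gamma+e_k$, it gives $D(S+j,\gamma+e_k)\ge D(S,\gamma)+\hat a_j^k$ for every $k$. Conversely, let $\pi$ minimize $\chi(S,\gamma,\cdot)$ and let $k\in\mathcal K$ maximize $\hat a_j^k-\pi_k$. By (3),

$$
D(S+j,\gamma+e_k)\le\chi(S+j,\gamma+e_k,\pi)=D(S,\gamma)+\pi_k+(\hat a_j^k-\pi_k)=D(S,\gamma)+\hat a_j^k. \qquad\square
$$

As an example, take the three items of [7, Table 1] with deviations $(4,8)$, $(3,7)$, and $(1,3)$, and let $\gamma=(2,1)$. For $S=\{1,2\}$ and $j=3$, equation (6) reads $11=\min\{12-0,\ 12-1,\ 16-3\}$.

By (6), we can keep all processed items in the deviation term, whether they are packed or not. Let $N_j=\{1,\dots,j\}$ and $D_j(\gamma)=D(N_j,\gamma)$, so that $D_0=0$. For $0\le j\le n$, $\gamma\in\mathbb Z^K_{\ge0}$, and $b\in\mathbb Z$, we define

$$
f(j,\gamma,b):=\max\big\{\,p(S)\ \big|\ S\subseteq N\setminus N_j,\ \ \bar a(S)+D(N_j\cup S,\gamma)\le D_j(\gamma)+b\,\big\}, \tag{7}
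$$

where $\max\emptyset=-\infty$. The optimal value of (2) is $f(0,\Gamma,B)$. By the term $k=0$ in (5), adding items never decreases $D$. Hence,

$$
f(j,\gamma,b)=-\infty\ \text{ for } b<0,\qquad f(n,\gamma,b)=0\ \text{ for } b\ge0. \tag{8}
$$

Packing item $j$, or rejecting it with compensation in band $k\in\mathcal K$, will consume the capacity

$$
u_j(\gamma):=\bar a_j+D_j(\gamma)-D_{j-1}(\gamma)
\qquad\text{or}\qquad
v_j^k(\gamma):=D_j(\gamma+e_k)-\hat a_j^k-D_{j-1}(\gamma),
$$

respectively. These numbers are integers, and they are non-negative by (6).

**Lemma 3.2.** *For $j\in N$, $\gamma\in\mathbb Z^K_{\ge0}$, and $b\in\mathbb Z$,*

$$
f(j-1,\gamma,b)=\max\Big\{\,p_j+f\big(j,\gamma,b-u_j(\gamma)\big),\ \ \max_{k\in\mathcal K}f\big(j,\gamma+e_k,b-v_j^k(\gamma)\big)\Big\}. \tag{9}
$$

*Proof.* The subsets of $N\setminus N_{j-1}$ are the sets $S+j$ and $S$ with $S\subseteq N\setminus N_j$. The set $S+j$ is feasible in (7) for the state $(j-1,\gamma,b)$ if and only if

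$$
\bar a_j+\bar a(S)+D(N_j\cup S,\gamma)\le D_{j-1}(\gamma)+b.
$$

This says that $S$ is feasible for $(j,\gamma,b-u_j(\gamma))$.

By (6) applied to $N_{j-1}\cup S$, the set $S$ is feasible for $(j-1,\gamma,b)$ if and only if some $k\in\mathcal K$ satisfies

$$
\bar a(S)+D(N_j\cup S,\gamma+e_k)-\hat a_j^k\le D_{j-1}(\gamma)+b.
$$

This says that $S$ is feasible for $(j,\gamma+e_k,b-v_j^k(\gamma))$. $\square$

**Theorem 3.3.** *For non-negative integer data and $B\ge1$, the DP (8)–(9) solves the $K$-band RKP in time $O(Kn(n+1)^KB)$, and in particular in time $O(K!\,n^{K+1}B)$.*

*Proof.* The value $D_j(\gamma)$ does not change if entries of $\gamma$ above $n$ are lowered to $n$. So it suffices to tabulate it for $\gamma\in\{0,\dots,n\}^K$. By (5), this takes time $O(Kn(n+1)^K)$ for all $j$ together.

Next, for $j=n,n-1,\dots,0$, we compute $f(j,\gamma,b)$ for all $\gamma\in\Gamma+\{0,\dots,j\}^K$ and $b\in\{0,\dots,B\}$. Since $u_j$ and $v_j^k$ are non-negative integers, every value on the right of (9) has been computed before or is given by (8). There are at most $(n+1)^{K+1}(B+1)$ states, and each takes time $O(K)$. Tracing the maxima from $f(0,\Gamma,B)$ yields an optimal set.

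The second bound follows from $K(n+1)^K\le K2^Kn^K\le4\,K!\,n^K$. $\square$

### 3.2. Recovering the Dual Variables

Theorem 3.3 provides the optimal value of (4) and an optimal $x$. If the auxiliary variables $\pi$ and $\rho$ are wanted as well, they follow from complementary slackness.

**Lemma 3.4.** *Given an optimal $\sigma$ in (1), a minimizer $\pi$ in (3) can be computed in time $O(K^2n)$.*

*Proof.* For $\pi\ge0$, we have

$$
\chi(S,\gamma,\pi)-D(S,\gamma)=\sum_{k=1}^K\big(\gamma_k-|\sigma^{-1}(k)|\big)\pi_k+\sum_{i\in S}\Big(\max_{k\in\mathcal K}\{\hat a_i^k-\pi_k\}-\big(\hat a_i^{\sigma(i)}-\pi_{\sigma(i)}\big)\Big).
$$

All summands are non-negative. Hence, the minimizers are the solutions with $\pi_0=0$ of

$$
\begin{aligned}
\pi_0-\pi_k&\le0&&\text{for } k\ge1,\\
\pi_k-\pi_0&\le0&&\text{for } k\ge1\text{ with }|\sigma^{-1}(k)|<\gamma_k,\\
\pi_{\sigma(i)}-\pi_k&\le\hat a_i^{\sigma(i)}-\hat a_i^k&&\text{for } i\in S,\ k\in\mathcal K.
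\end{aligned}
$$

This system is feasible by (3). The Bellman–Ford algorithm solves $r$ difference constraints in $s$ variables in time $O(s^2+rs)$ [8, Section 24.4]. Here, $r=O(Kn)$ and $s=K+1$. Subtracting $\pi_0$ from all variables then gives $\pi_0=0$. $\square$

For the optimal set $S$, we obtain an optimal $\sigma$ for $D(S,\Gamma)$ by running (5) on the items of $S$ and tracing the maxima. Lemma 3.4 gives $\pi$, and we set $\rho_i=x_i\max_{k\in\mathcal K}\{\hat a_i^k-\pi_k\}$. These steps take time $O(Kn(n+1)^K)$. Thus, a complete optimal solution of (4) is found within the bound of Theorem 3.3.

### 3.3. Uncertain Costs

Let $X$ be a non-empty family of subsets of $N$. We are given real nominal costs $\bar c_i$, real deviations $\hat c_i^k\ge0$, and budgets $\Gamma\in\mathbb Z^K_{\ge0}$. In this subsection, $D$ and $\chi$ are formed with $\hat c$ instead of $\hat a$. Equation (3) and Lemmas 3.1 and 3.4 remain valid, since their proofs do not use integrality of the deviations. The robust problem is

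$$
\min_{S\in X}\ \bar c(S)+D(S,\Gamma). \tag{10}
$$

A *nominal problem* is the minimization of a linear cost function over $X$. Let $M_j:=\{m\in\mathbb Z^K_{\ge0}\mid m_1+\dots+m_K\le j\}$, so that $|M_j|=\binom{j+K}{K}$.

**Corollary 3.5.** *For integer budgets, problem (10) can be solved by means of $\binom{n+K}{K}$ nominal problems and $O(K^2n(n+1)^K)$ further operations.*

*Proof.* For each $m\in M_n$, let $\pi^m$ be any minimizer of $\chi(N,\Gamma+m,\cdot)$. These vectors are obtained within the stated time from the table of the values $D_j$ and Lemma 3.4.

Fix $S\subseteq N$. We apply (6) once for every item $i\in N\setminus S$. This gives bands $k(i)$ and a vector $m=\sum_{i\notin S}e_{k(i)}\in M_n$ with

$$
D(S,\Gamma)=D(N,\Gamma+m)-\sum_{i\notin S}\hat c_i^{k(i)}
=\chi(N,\Gamma+m,\pi^m)-\sum_{i\notin S}\hat c_i^{k(i)}
\ge\chi(S,\Gamma,\pi^m).
$$

The inequality holds because each $i\notin S$ contributes $\pi^m_{k(i)}+\max_{k\in\mathcal K}\{\hat c_i^k-\pi^m_k\}\ge\hat c_i^{k(i)}$ to the difference $\chi(N,\Gamma+m,\pi^m)-\chi(S,\Gamma,\pi^m)$. Together with (3), we get $D(S,\Gamma)=\min_{m\in M_n}\chi(S,\Gamma,\pi^m)$ for every $S$. Therefore, (10) equals

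$$
\min_{m\in M_n}\Big\{\sum_{k=1}^K\Gamma_k\pi^m_k+\min_{S\in X}\sum_{i\in S}\Big(\bar c_i+\max_{k\in\mathcal K}\{\hat c_i^k-\pi^m_k\}\Big)\Big\},
$$

and a set attaining this minimum is optimal for (10). $\square$

Since $\binom{n+K}{K}=\prod_{k=1}^K\frac{n+k}{k}\le(K+1)n^K$, this implies the bound of $O(K!\,n^K)$ nominal problems in [7]. For $K=1$, it gives the $n+1$ problems of Bertsimas and Sim [3].

## 4. Implementational Issues

The proof of Theorem 3.3 uses a full box of budget vectors for simplicity. However, one step of (9) raises at most one budget, and only by one. At stage $j$, it is therefore enough to evaluate $f$ for $\gamma\in\Gamma+M_j$. We have

$$
\sum_{j=0}^{n-1}|M_j|=\binom{n+K}{K+1}=\frac{n}{K+1}\binom{n+K}{K},
$$

and each state takes time $O(K)$. The complexity thus drops to

$$
O\Big(n\binom{n+K}{K}B+Kn(n+1)^K\Big).
$$

The second term accounts for the table of the values $D_j$. This table depends only on the deviations and can be reused when profits, nominal weights, budgets, or the capacity change.

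If only the optimal value is required, two consecutive stages of $f$ suffice. Even so, our DP needs more memory than the algorithm of [7], which solves its nominal KPs one at a time.

## 5. Conclusions

We gave a short proof that the $K$-band RKP with integer data can be solved in time $O(K!\,n^{K+1}B)$, and we improved the dependence on $K$ along the way. The proof consists of the deletion identity (6), the recursion (9), and a count of the states. For uncertain costs and integer budgets, the same identity shows that $\binom{n+K}{K}$ nominal problems suffice. These are worst-case bounds, and we have not compared the recursion experimentally with the tuned implementation in [7].

## References

[1] M. L. Balinski. The Hirsch conjecture for dual transportation polyhedra. *Mathematics of Operations Research* 9 (1984), 629–633.

[2] M. L. Balinski and A. Russakoff. Faces of dual transportation polyhedra. *Mathematical Programming Study* 22 (1984), 1–8.

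[3] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98 (2003), 49–71.

[4] D. Bienstock. Histogram models for robust portfolio optimization. *Journal of Computational Finance* 11 (2007), 1–64.

[5] C. Büsing and F. D'Andreagiovanni. New results about multi-band uncertainty in robust optimization. arXiv:1208.6322, 2012.

[6] C. Büsing and F. D'Andreagiovanni. Robust optimization under multi-band uncertainty – Part I: Theory. arXiv:1301.2734, 2013.

[7] G. Claßen, A. M. C. A. Koster, and A. Schmeink. The multi-band robust knapsack problem – A dynamic programming approach. *Discrete Optimization* 18 (2015), 123–149. The statement numbers and our description of the proof refer to the preprint, Optimization Online 4246, February 2014.

[8] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009.

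[9] M. Monaci, U. Pferschy, and P. Serafini. Exact solution of the robust knapsack problem. *Computers & Operations Research* 40 (2013), 2625–2631.

[10] M. Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization* 27 (2018), 88–102.

[11] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[12] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory* 1 (1972), 111–130.
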